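# A Short Proof of the Qiu–Dogandžić Theorem on Variance-Component Based Sparse Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu and Dogandžić introduced a generalized maximum likelihood (GML) rule for choosing which elements of a sparse signal receive their own variance components. Their main theorem states that the rule selects exactly the support of the sparsest solution of an underdetermined linear system, and that the associated empirical Bayesian estimate equals this solution. The theorem assumes the unique representation property, nonsingular Fisher information, and $N>2k+2$, where $N$ is the number of measurements and $k$ is the size of the support. Infinite objective values are compared by their growth rates as the noise variance vanishes. We give a short, self-contained proof of the full theorem. One change of coordinates turns the likelihood and the Fisher information into sums of scalar terms, and the comparison of models becomes an inequality between integers. The proof avoids a determinant formula of the original argument that does not hold in general. It also shows that $N>2k+2$ can be relaxed to $N\ge k+3$ when the sparsest solution is unique.

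**Keywords:** Fisher information, model selection, sparse Bayesian learning, sparse signal reconstruction, variance components.

## I. Introduction

Compressive sampling, source localization, and several imaging methods rely on recovering a sparse signal from a few linear measurements [2], [3]. Without noise, the task is

$$(\mathrm P_0):\qquad \min_{\boldsymbol s}\|\boldsymbol s\|_{\ell_0}\quad\text{subject to}\quad \boldsymbol y=H\boldsymbol s \tag{1.1}$$

where $H$ is a known $N\times m$ sensing matrix with $N<m$. Since (1.1) is NP-hard [4], practical methods work with other objectives, and it matters whether their global optima agree with (1.1). The earlier work relevant here falls into three groups: sparse Bayesian learning, unbounded likelihoods, and Fisher-information penalties.

Sparse Bayesian learning gives each signal element a Gaussian prior with its own variance. Wipf and Rao [5] showed that, in the noiseless limit, the marginal likelihood is globally optimized at the sparsest solution. Zhang and Rao [6] extended this result to multiple correlated measurement vectors. The likelihood grows because the covariance matrix collapses onto a low-dimensional subspace containing the data. The likelihood part of our proof uses the same mechanism.

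In statistics, this collapse is known as an obstacle to the existence of maximum likelihood (ML) estimates of variance components, see Demidenko and Massam [7] and the correction by Grządziel and Michalski [8].

Fisher-information penalties distinguish models that fit the data equally well. Their growth at small noise variance has been used to design selection criteria for regression [9], [10]. Qiu and Dogandžić [1] applied such a penalty to a model in which the insignificant signal elements share one variance, and related the resulting GML rule to $(\mathrm P_0)$ in [1, Theorem 1]. They later gave an analogous result for a different model and criterion [11]. The only earlier proof of [1, Theorem 1] that we know is the original one. It uses four lemmas and a corollary, limiting forms of the Moore–Penrose inverse, six block limits of the Fisher information matrix, and separate case analyses for the likelihood and the GML objective.

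We make three contributions.

**First,** we prove the theorem of [1] from two short lemmas. We keep the idea of ranking models by growth rates, which is taken from [1], and our matrix tools are standard [12, Ch. 7]. The simplification is that the exact growth of a competing model's penalty is never needed. A monotonicity argument bounds its GML rate by $\frac12(N-r-2q)$, where $r$ and $q$ are two ranks, and it remains to count.

**Second,** we observe that the same proof allows sparsity levels up to $N-3$, rather than $(N-3)/2$, when the sparsest solution is unique and the other assumptions are kept.

**Finally,** we show that the exact penalty rate asserted in [1, Lemma 3(a)] fails for some models. Our proof does not use that formula, so the theorem stands.

Section II recalls the model, Section III states the theorem and its extension, and Section IV concludes. Appendix A contains the whole proof, and Appendix B discusses the penalty formula.

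### A. Notation

We use the following conventions:

- $|X|$, $\operatorname{tr}X$, and $\operatorname{col}X$ are the determinant, trace, and column space of $X$;
- $X\succeq Y$ means that $X-Y$ is positive semidefinite;
- $\boldsymbol h_i$ is the $i$th column of $H$, and $H_S$ consists of the columns indexed by $S\subseteq\{1,\dots,m\}$;
- $\boldsymbol s^\diamond$ is a solution of $(\mathrm P_0)$, $A^\diamond$ is its support, and $k=\operatorname{card}(A^\diamond)$;
- $O(\cdot)$ refers to $t\searrow0$, with constants that may depend on everything except $t$.

## II. The Variance-Component Model

### A. Prior Distribution

In the model of [1], $\boldsymbol y$ equals $H\boldsymbol s$ plus independent zero-mean Gaussian noise with covariance $\sigma^2C$, where $C$ is known and positive definite. A *model* is an index set $A\subseteq\{1,\dots,m\}$, with complement $B$. The signal is zero-mean Gaussian with covariance

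$$D=\operatorname{diag}\{d_1,\dots,d_m\},\qquad d_i=\begin{cases}\delta_i^2,& i\in A\\ \gamma^2,& i\in B.\end{cases} \tag{2.1}$$

The unknowns are $\boldsymbol\theta=(A,(\delta_i^2)_{i\in A},\gamma^2,\sigma^2)$. All variances are nonnegative, and $\gamma^2$ is omitted when $B$ is empty.

### B. Log-likelihood and Fisher Information

The covariance of $\boldsymbol y$ is

$$\Sigma(\boldsymbol\theta)=HDH^T+\sigma^2C. \tag{2.2}$$

When it has an inverse $P(\boldsymbol\theta)$, the log-likelihood and the posterior mean are

$$\ln p(\boldsymbol y\,|\,\boldsymbol\theta)=-\tfrac N2\ln(2\pi)+\tfrac12\ln|P(\boldsymbol\theta)|-\tfrac12\boldsymbol y^TP(\boldsymbol\theta)\boldsymbol y \tag{2.3a}$$

$$\mathrm E[\boldsymbol s\,|\,\boldsymbol y,\boldsymbol\theta]=DH^TP(\boldsymbol\theta)\boldsymbol y. \tag{2.3b}$$

Let $G_1,\dots,G_n$ be the derivatives of (2.2) with respect to the signal variances. They are the matrices $\boldsymbol h_i\boldsymbol h_i^T$ for $i\in A$, together with $H_BH_B^T$ if $B$ is nonempty. In every model,

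$$G_1+\dots+G_n=HH^T. \tag{2.4}$$

The Fisher information matrix for the signal variances [1, eq. (3.4)] has entries

$$[\mathcal I(\boldsymbol\theta)]_{j,l}=\tfrac12\operatorname{tr}[P(\boldsymbol\theta)G_jP(\boldsymbol\theta)G_l]. \tag{2.5}$$

## III. The GML Rule and the $(\mathrm P_0)$ Problem

The GML objective $\mathrm{GML}(A)$ is the value of

$$\mathrm{GL}(\boldsymbol\theta)=\ln p(\boldsymbol y\,|\,\boldsymbol\theta)-\tfrac12\ln|\mathcal I(\boldsymbol\theta)| \tag{3.1}$$

at the ML estimate of the variances under model $A$.

Both the likelihood and (3.1) can be infinite at $\sigma^2=0$. In [1, App. B], such values are ranked by their growth as $\sigma^2\searrow0$ with the signal variances held fixed, and we follow that convention. For $t>0$, let $\boldsymbol\theta_t$ be $\boldsymbol\theta$ with $\sigma^2$ replaced by $\sigma^2+t$. The *rate* of a function $f$ at $\boldsymbol\theta$ is

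$$\limsup_{t\searrow0}\frac{f(\boldsymbol\theta_t)}{\ln(1/t)}. \tag{3.2}$$

Finite values have rate zero, and a point with positive rate outranks every point with a smaller rate. In particular, if the largest log-likelihood rate within a model is positive, the ML estimates are the points that attain it.

### A. The Equivalence Theorem

The following is [1, Theorem 1], with the rates made explicit.

**Theorem 1:** Let $N<m$ and suppose that

1. $H$ has the unique representation property (URP): any $N$ of its columns are linearly independent;
2. $\mathcal I(\boldsymbol\theta)$ is nonsingular whenever $\sigma^2>0$;
3. $N>2k+2$.

Then $\boldsymbol s^\diamond$ is unique, and the following hold.

**(a)** The ML estimates under model $A^\diamond$ are exactly the points $\boldsymbol\theta^\diamond$ with $\delta_i^2>0$ for all $i\in A^\diamond$ and $\gamma^2=\sigma^2=0$. Each of them satisfies

$$\mathrm{GL}(\boldsymbol\theta^\diamond_t)=\tfrac12(N-k-2)\ln(1/t)+O(1). \tag{3.3}$$

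**(b)** Every $\boldsymbol\theta$ with $A\ne A^\diamond$ satisfies

$$\mathrm{GL}(\boldsymbol\theta_t)\le\tfrac12(N-k-3)\ln(1/t)+O(1). \tag{3.4}$$

**(c)** For each $\boldsymbol\theta^\diamond$ in (a), $\mathrm E[\boldsymbol s\,|\,\boldsymbol y,\boldsymbol\theta_t^\diamond]\to\boldsymbol s^\diamond$ as $t\searrow0$.

Thus $A^\diamond$ is the unique global maximizer of $\mathrm{GML}(A)$, and its empirical Bayesian signal estimate is $\boldsymbol s^\diamond$.

*Proof:* See Appendix A. □

Part (b) covers all variance values, so the ML estimates of competing models need not be found. The proof also uses less than conditions (1) and (3) provide.

**Corollary 1:** Theorem 1 remains true if condition (2) is kept and conditions (1) and (3) are replaced by

$$\operatorname{rank}H=N,\qquad \boldsymbol h_i\ne\boldsymbol 0\ \text{ for all } i,\qquad \boldsymbol s^\diamond\text{ is unique},\qquad N\ge k+3. \tag{3.5}$$

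*Proof:* Appendix A uses conditions (1) and (3) only to obtain (3.5). □

## IV. Concluding Remarks

Under the conditions of Theorem 1, the agreement between the GML rule and $(\mathrm P_0)$ comes from two ranks. The likelihood favors the covariance of smallest rank whose column space contains the data, which identifies the support. The penalty grows with the number of independent ways in which the model can perturb that covariance on its null space, which excludes unused variance components.

As in [1], the limits are taken with the signal variances fixed. We make no claim about maximization at a fixed positive noise variance, or about the convergence of algorithms that search for the GML optimum.

## Appendix A: Proof of Theorem 1

Conditions (1) and (3) imply (3.5). Only uniqueness needs comment: the difference of two sparsest solutions is a null vector of $H$ with at most $2k<N$ nonzero entries, so it vanishes by the URP. From now on we assume only (3.5) and condition (2).

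**Lemma 1:** If $\boldsymbol y\in\operatorname{col}H_S$, then $\operatorname{rank}H_S\ge k$, with equality if and only if $S=A^\diamond$.

*Proof:* Let $T\subseteq S$ index a basis of $\operatorname{col}H_S$. Some solution of $\boldsymbol y=H\boldsymbol s$ is supported in $T$. Hence $\operatorname{card}(T)\ge k$, and equality forces $T=A^\diamond$ by uniqueness. Since no column is zero, every index of $S$ belongs to some such $T$. Rank $k$ therefore forces $S=A^\diamond$. Conversely, $H_{A^\diamond}$ has only $k$ columns. □

Now fix any $\boldsymbol\theta$ and define

$$V=\operatorname{col}\Sigma(\boldsymbol\theta),\qquad r=\dim V,\qquad S=\{i:d_i>0\}.$$

If $\sigma^2>0$, then $r=N>k$. If $\sigma^2=0$, then $V=\operatorname{col}H_S$. Lemma 1 thus gives

$$\boldsymbol y\in V\ \Longrightarrow\ r\ge k,\ \text{ with equality exactly when }\sigma^2=0\text{ and }S=A^\diamond. \tag{A.1}$$

Next, choose an orthogonal matrix $U$ that diagonalizes $C^{-1/2}\Sigma(\boldsymbol\theta)C^{-1/2}$, put $W=U^TC^{-1/2}$, and replace $(\boldsymbol y,H,C)$ by $(W\boldsymbol y,WH,I_N)$. This sends $G_j$ to $WG_jW^T$ and $P$ to $W^{-T}PW^{-1}$. It leaves (2.3b), (2.5), and all linear relations among $\boldsymbol y$ and the columns of $H$ unchanged, and it shifts (2.3a) by a constant. We may therefore assume that

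$$\Sigma(\boldsymbol\theta_t)=\operatorname{diag}\{\lambda_1+t,\dots,\lambda_N+t\}$$

where $\lambda_a>0$ for $a\le r$ and $\lambda_a=0$ for $a>r$. Then $V$ is spanned by the first $r$ coordinate vectors, and (2.5) becomes

$$\boldsymbol x^T\mathcal I(\boldsymbol\theta_t)\boldsymbol x=\frac12\sum_{a,b=1}^N\frac{\big(\sum_jx_j[G_j]_{a,b}\big)^2}{(\lambda_a+t)(\lambda_b+t)}. \tag{A.2}$$

Call the lower right $(N-r)\times(N-r)$ block of an $N\times N$ matrix its *corner*. Let $q$ be the dimension of the span of the corners of $G_1,\dots,G_n$, with $q=0$ if $r=N$. If $r<N$, then by (2.4) this span contains the corner of $HH^T$, which is positive definite. Hence

$$r<N\ \Longrightarrow\ q\ge1. \tag{A.3}$$

**Lemma 2:** Let $c=\frac12\sum_{a>r}y_a^2$, which is zero exactly when $\boldsymbol y\in V$. Then

$$\ln p(\boldsymbol y\,|\,\boldsymbol\theta_t)=\tfrac12(N-r)\ln(1/t)-c/t+O(1) \tag{A.4a}$$

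$$\ln|\mathcal I(\boldsymbol\theta_t)|\ge2q\ln(1/t)+O(1). \tag{A.4b}$$

*Proof:* Up to a constant, the log-likelihood is $-\frac12\sum_a[\ln(\lambda_a+t)+y_a^2/(\lambda_a+t)]$. The terms with $a\le r$ are bounded, and the others give (A.4a).

As $t$ decreases from $1$, no term of (A.2) decreases, and the terms with $a,b>r$ are multiplied by exactly $t^{-2}$. Hence, for $0<t\le1$,

$$\mathcal I(\boldsymbol\theta_t)\succeq\mathcal I(\boldsymbol\theta_1)+(t^{-2}-1)J$$

where $J$ is half the Gram matrix of the corners of the $G_j$ in the entrywise inner product. The matrix $J$ is positive semidefinite of rank $q$, and $\mathcal I(\boldsymbol\theta_1)$ is positive definite by (A.2) and condition (2). Let $\mu_1,\dots,\mu_q$ be the positive eigenvalues of $\mathcal I(\boldsymbol\theta_1)^{-1/2}J\,\mathcal I(\boldsymbol\theta_1)^{-1/2}$. Since the determinant is monotone on positive definite matrices,

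$$|\mathcal I(\boldsymbol\theta_t)|\ge|\mathcal I(\boldsymbol\theta_1)|\prod_{j=1}^q\big[1+(t^{-2}-1)\mu_j\big]$$

which gives (A.4b). □

*Proof of Theorem 1:*

**(a)** By (A.1) and (A.4a), the log-likelihood rate is at most $\frac12(N-k)$, and it attains this positive value exactly when $\sigma^2=0$ and $S=A^\diamond$. Under model $A^\diamond$, these are the stated points $\boldsymbol\theta^\diamond$.

At such a point, $r=k$, $c=0$, and $\boldsymbol h_i\in V$ for all $i\in A^\diamond$. By (A.2), the $k$ corresponding diagonal entries of $\mathcal I(\boldsymbol\theta_t^\diamond)$ are bounded, and the one remaining diagonal entry is $O(t^{-2})$. The determinant of a positive definite matrix is at most the product of its diagonal entries (Hadamard's inequality), so $|\mathcal I(\boldsymbol\theta_t^\diamond)|=O(t^{-2})$. Together with (A.3) and (A.4b), this gives

$$\ln|\mathcal I(\boldsymbol\theta_t^\diamond)|=2\ln(1/t)+O(1)$$

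and (3.3) follows from (A.4a).

**(b)** Let $A\ne A^\diamond$. By Lemma 2,

$$\mathrm{GL}(\boldsymbol\theta_t)\le\tfrac12(N-r-2q)\ln(1/t)-c/t+O(1).$$

If $c>0$, the term $-c/t$ dominates and (3.4) holds. Otherwise $\boldsymbol y\in V$, so $r\ge k$, and it suffices to show that

$$r+2q\ge k+3. \tag{A.5}$$

For $r=N$, this follows from (3.5). For $k<r<N$, it follows from (A.3).

For $r=k$, (A.1) gives $S=A^\diamond$ and $V=\operatorname{col}H_{A^\diamond}$. If $A$ were a proper subset of $A^\diamond$, then $B$ would contain an index in $S$ and an index outside $S$. This is impossible, because all indices in $B$ share one variance. Hence there is an $i\in A\setminus A^\diamond$, and Lemma 1 applied to $A^\diamond\cup\{i\}$ shows that $\boldsymbol h_i\notin V$. The corner of $\boldsymbol h_i\boldsymbol h_i^T$ therefore has rank one, whereas the corner of $HH^T$ has rank $N-k\ge3$. These two corners are linearly independent, so $q\ge2$ and (A.5) holds.

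**(c)** Write $\widehat{\boldsymbol s}_t=DH^TP(\boldsymbol\theta_t^\diamond)\boldsymbol y$. This vector is supported in $A^\diamond$. The $a$th entry of $H\widehat{\boldsymbol s}_t=\Sigma(\boldsymbol\theta^\diamond)P(\boldsymbol\theta_t^\diamond)\boldsymbol y$ is $\lambda_ay_a/(\lambda_a+t)$, which tends to $y_a$ because $y_a=0$ whenever $\lambda_a=0$. Thus $H(\widehat{\boldsymbol s}_t-\boldsymbol s^\diamond)\to\boldsymbol 0$. By Lemma 1, $H_{A^\diamond}$ has full column rank, so $\widehat{\boldsymbol s}_t\to\boldsymbol s^\diamond$. □

## Appendix B: The Exact Penalty Rate in [1]

This appendix is not needed for the proof. Suppose that $\gamma^2=\sigma^2=0$ and that exactly $m_{A^+}<N$ of the $m_A=\operatorname{card}(A)$ distinct variances are positive. Under conditions (1) and (2), [1, eq. (B.7a)] asserts that $\ln|\mathcal I|$ has rate $2(m_A-m_{A^+}+1)$.

Take $m_A=N$ and $m_{A^+}=N-1$, so that the asserted rate is $4$. Here $r=N-1$, and the corners are scalars. Let $i\in A$ be the index with zero variance. By the URP, the corner of $\boldsymbol h_i\boldsymbol h_i^T$ is nonzero, so we can subtract a multiple of this matrix from $H_BH_B^T$ to make the latter's corner zero. This performs an elementary row and column operation on (2.5) and preserves the determinant.

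By (A.2), the resulting matrix has $N-1$ bounded diagonal entries, one that is $O(t^{-2})$, and one that is $O(t^{-1})$. Hadamard's inequality gives $|\mathcal I(\boldsymbol\theta_t)|=O(t^{-3})$, so the rate is at most $3$.

The discrepancy arises because the rescaled matrix in [1, eq. (B.11)] can have a singular limit, even though it is nonsingular at every positive noise variance. The bound (A.4b) allows for this by using the actual rank $q$.
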